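# Chord coordinates and the heat kernel limit of diffusion maps: A short proof

Claude

*Autonomous unpublished manuscript*

**We give a short proof that the density-normalized diffusion operator of Coifman *et al.*, iterated $t/\varepsilon$ times, approximates the heat semigroup with uniform error $O(\varepsilon^{1/2})$, for fixed $t$ and on any fixed space of bandlimited functions. The data lie on a smooth compact submanifold of $\mathbb R^n$, with Neumann conditions if it has a boundary. The density is positive and $C^2$. The kernel is radial, nonnegative, bounded, and rapidly decreasing, and it need not be continuous. Noninteger powers are allowed when it is positive semi-definite. The proof uses coordinates in which the kernel is exactly Euclidean, so the kernel is never expanded and no curvature term is computed.**

Diffusion maps describe a data set through the powers of a Markov operator $A_\varepsilon$ built from local affinities. Their geometric meaning rests on Theorem 2.1 of ref. 1. That theorem says that, after a suitable normalization, $A_\varepsilon^{t/\varepsilon}$ agrees on bandlimited functions with the heat operator of the underlying manifold up to $O(\varepsilon^{1/2})$, whatever the density of the data. In this article we prove it, including the Neumann case and the rate, under the hypotheses listed above. As in ref. 1, sums over the data are replaced by integrals.

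The proof rests on three observations. First, if a point is labeled by its tangential direction and its *chord* distance from a base point, then the kernel becomes a Euclidean radial function. Second, the normalizing weight multiplies an increment that is already small, so its second-order term is never needed. These two observations settle the case without boundary in a few lines. Third, a boundary creates a larger error only in a thin layer, and one convex function shows that the random walk spends little time there. Beyond calculus, we use only the spectral theorem and the smoothness of Neumann eigenfunctions.

## Diffusion on a Submanifold

Ref. 1 deduces its theorem from an expansion of the generator, for which it refers to Coifman and Lafon (2). Their argument compares normal coordinates with tangent-plane coordinates and expands the chord length, the volume form, and the kernel. This produces a curvature potential that later cancels. A separate lemma treats points near the boundary. Singer and Wu (3, 4) extend this analysis to connection Laplacians, and Vaughn *et al.* (5) obtain expansions valid up to the boundary in semigeodesic coordinates. As refs. 3 and 5 indicate, the generator has an error of order one in a boundary layer, so its expansion does not by itself give the stated rate. Shi and Sun (6) overcome a similar layer for the Poisson equation by energy estimates. For Gaussian kernels on closed manifolds, Cheng and Wu (7) use the heat parametrix to obtain a smaller bias and to treat finite samples and rough test functions, which we do not consider. Discontinuous kernels on closed manifolds are treated in ref. 8.

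Our argument dispenses with normal and semigeodesic coordinates, derivatives of the kernel, the curvature potential, and the parametrix. Several of its ingredients are classical. The coordinates are a version of the Morse-lemma substitution in Laplace's method. Tangential symmetry and half-space moments at the boundary appear in refs. 2, 5, and 9. Bounding the time spent at a boundary by a test function is standard for reflected diffusions and their approximations (10, 11), and our test function is modeled on the scale function of a one-dimensional diffusion. The final summation is the consistency and stability argument of Lax and Richtmyer (12).

**Construction of the Operator.** We make the following assumptions.

- $\mathcal M\subset\mathbb R^n$ is a smooth compact submanifold of dimension $d\ge1$, with smooth and possibly empty boundary, and with volume element $dy$.
- The density $p$ is positive and $C^2$ on $\mathcal M$.
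- The function $h\geq 0$ is Borel, is not almost everywhere zero, and satisfies $h(r)\le C_j(1+r)^{-j}$ for all $r\ge0$ and every $j$.

Constant factors in the kernel will cancel, so we may assume that $h(|z|^2)$ is the probability density of a random vector $Z\in\mathbb R^d$. Put

$$\delta=\sqrt\varepsilon,\qquad k(x,y)=\delta^{-d}h\!\left(\frac{|x-y|^2}{\varepsilon}\right),\qquad Kf(x)=\int_{\mathcal M}k(x,y)f(y)\,dy .$$

> **The Normalized Diffusion Operator.**
>
> 1. Estimate the density by $p_\varepsilon=Kp$, and form the weight $w=p/p_\varepsilon$.
> 2. Put $D=Kw$ and $Af=K(wf)/D$.

This is the operator $A_\varepsilon$ of ref. 1, because the factor $1/p_\varepsilon(x)$ used there cancels in the row normalization. We shall see that $w$ and $D$ are bounded above and below for small $\varepsilon$. The operator $A$ is Markov. With respect to $d\mu=wD\,dy$ it has the bounded symmetric kernel $k(x,y)/(D(x)D(y))$, so it is a compact self-adjoint contraction of $L^2(\mu)$. Define

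$$\Delta_\varepsilon=\frac{I-A}{\varepsilon},\qquad \Delta_0=-\tfrac12\,\mathbb E[Z_1^2]\,\operatorname{div}\nabla .$$

Let $\phi_j$ be the Neumann eigenfunctions of $\Delta_0$, orthonormal in $L^2(dy)$, with eigenvalues $\nu_j^2$. A *space of bandlimited functions* is the span of finitely many $\phi_j$.

Throughout, $\varepsilon$ is small. Constants may depend on $\mathcal M$, $p$, $h$, and the fixed functions under discussion, but not on $\varepsilon$ or on points of $\mathcal M$.

**Chord Coordinates.** Fix $x\in\mathcal M$ and identify $T_x\mathcal M$ isometrically with $\mathbb R^d$. To each $y$ assign the vector $z=z(y)\in\mathbb R^d$ that has length $|y-x|/\delta$ and points along the tangential projection of $y-x$. If that projection vanishes, take the first coordinate direction. Then $k(x,y)=\delta^{-d}h(|z|^2)$ exactly.

Extend $\mathcal M$, and the functions on it, slightly across the boundary. Near $x$, uniformly in $x$, the extended manifold is a graph $y=x+v+\psi(v)$ over the tangent space. Here $\psi$ is normal to that space, $\psi=O(|v|^2)$, and $\nabla\psi=O(|v|)$. In the coordinates $v$ the metric is $I+O(|v|^2)$. Moreover,

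$$\delta z=\left(1+\frac{|\psi(v)|^2}{|v|^2}\right)^{1/2}v=v+O(|v|^3),\qquad \frac{\partial(\delta z)}{\partial v}=I+O(|v|^2).$$

Hence there is a fixed $r>0$ such that $z$ is a $C^1$ chart from the part $|y-x|<r$ of the extended manifold onto the ball $|z|<r/\delta$. In this chart,

$$k(x,y)\,dy=\bigl(1+O(\varepsilon|z|^2)\bigr)\,h(|z|^2)\,dz, \qquad \textbf{[1]}$$

and Taylor's formula in $v$ gives, for smooth $f$,

$$f(y)=f(x)+\delta\,\nabla f(x)\cdot z+\tfrac{\varepsilon}{2}\nabla^2f(x)(z,z)+O(\delta^3|z|^3). \qquad \textbf{[2]}$$

For a $C^2$ function, the first two terms leave a remainder $O(\varepsilon|z|^2)$. Both expansions hold trivially for $y\in\mathcal M$ with $|y-x|\ge r$. Because $h$ decreases rapidly, such points contribute less than any power of $\delta$ to the integrals below.

Suppose for a moment that $\mathcal M$ has no boundary. Since $\mathbb EZ=0$, Eqs. **1** and **2** give $p_\varepsilon=p+O(\varepsilon)$, so $w$ and $D$ are $1+O(\varepsilon)$. These factors multiply the increment $f(y)-f(x)=O(\delta|z|)$. Therefore

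$$Af(x)-f(x)=\int_{\mathcal M}k(x,y)\bigl(f(y)-f(x)\bigr)\,dy+O(\delta^3)=-\varepsilon\Delta_0f(x)+O(\delta^3).$$

Adding $t/\varepsilon$ such errors, as in Eq. **10** below, gives $O(\delta)$. The three lemmas that follow are needed only to accommodate a boundary.

**Comparison with a Half-Space.** Fix a smooth function $\rho\ge0$ on $\mathcal M$ and a number $\rho_0>0$ such that the *collar* $\{\rho<\rho_0\}$ is a neighborhood of $\partial\mathcal M$ on which $\rho$ is the geodesic distance to $\partial\mathcal M$. If there is no boundary, take $\rho\equiv\rho_0$. Extend $\rho$ smoothly so that it is negative outside $\mathcal M$. When $x$ lies in the collar, choose the first axis of $T_x\mathcal M$ along $\nabla\rho(x)$. We measure depth and errors by

$$s=\rho/\delta,\qquad \beta=\delta+(1+s)^{-2}.$$

In pointwise formulas, functions written without an argument are evaluated at $x$. We write $O_*(\eta)$ for a quantity bounded by $C\eta(1+|z|)^C$. Its integral against $h(|z|^2)\,dz$ is $O(\eta)$.

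Call $W:\mathbb R\to\mathbb R$ a *profile* if it vanishes on $(-\infty,0)$, is Lipschitz on $[0,\infty)$, and satisfies $|W(a)-1|+|W'(a)|\le C(1+a)^{-3}$ there. Derivatives are understood almost everywhere. If $|a-s|\le C|z|$, then $1+s\le(1+|a|)(1+C|z|)$, and $s\le C|z|$ when $a<0$. Consequently,

$$|W(a)-1|+|W'(a)|=O_*\bigl((1+s)^{-3}\bigr)\quad\text{whenever } |a-s|\le C|z|. \qquad \textbf{[3]}$$

Since $|s(y)-s|\le C|z|$, the same inequality gives $\beta(y)=O_*(\beta)$ for $y\in\mathcal M$. For any Borel function $Q$ of polynomial growth, Eq. **3** also gives

$$\mathbb E[W(s+Z_1)Q(Z)]=\mathbb E\,Q(Z)+O\bigl((1+s)^{-3}\bigr). \qquad \textbf{[4]}$$

**Lemma 1.** *Let $W$ be a profile, and suppose that $q(y)=W(s(y))+O(\delta\beta(y))$ on $\mathcal M$. For every Borel function $Q$ of polynomial growth,*

$$\int_{\mathcal M}k(x,y)\,q(y)\,Q(z)\,dy=\mathbb E[W(s+Z_1)Q(Z)]+O(\delta\beta).$$

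*Proof.* Discard $|z|\ge r/\delta$ on both sides, at a cost of $O(\delta^2)$, and recall that $\delta^2\le\delta\beta$. Apply Eq. **1** and replace $q(y)$ by $W(s(y))$, at a cost of $O(\delta\beta)$. Since $W(s(y))=0$ outside $\mathcal M$, the left side becomes

$$\int_{|z|<r/\delta}W(s(y))\,Q(z)\,h(|z|^2)\,dz .$$

It remains to replace $W(s(y))$ by $W(s+z_1)$. By Eq. **3**, their difference is always $O_*((1+s)^{-3})$. Outside the collar this is $O_*(\delta^3)$, which suffices.

In the collar, Eq. **2** applied to $\rho$ gives

$$|s(y)-(s+z_1)|\le C\delta|z|^2. \qquad \textbf{[5]}$$

Unless $z$ lies in the set $S=\{|s+z_1|\le C\delta|z|^2\}$, the two arguments of $W$ have the same sign, and Eqs. **3** and **5** improve the difference to $O_*(\delta(1+s)^{-3})$. The part of $S$ with $|z|\le j$ lies in a slab of width $2C\delta j^2$, so its volume is $O(\delta j^{d+1})$. Summing over the shells $j-1\le|z|<j$ shows that any fixed power of $1+|z|$ has integral $O(\delta)$ over $S$ against $h(|z|^2)\,dz$. Thus $S$ also contributes $O(\delta(1+s)^{-3})$. ∎

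**One Step of the Diffusion.** We use Lemma 1 twice, once for each normalization in the box.

**Lemma 2.** *For every smooth $f$ with vanishing normal derivative on $\partial\mathcal M$,*

$$Af=f-\varepsilon\Delta_0f+O(\varepsilon\beta). \qquad \textbf{[6]}$$

*Moreover, $As=s+O(\beta)$.*

*Proof.* First take $q=1$ and $W=\mathbf 1_{[0,\infty)}$ in Lemma 1, and insert $p(y)=p+\delta\nabla p\cdot z+O(\varepsilon|z|^2)$. The linear term contributes $O(\delta\beta)$ by Eq. **4**. Hence

$$p_\varepsilon=p\,\Phi(s)+O(\delta\beta),\qquad \Phi(a)=\mathbb P(Z_1\ge-a).$$

On $[0,\infty)$ the function $\Phi$ is Lipschitz with values in $[\frac12,1]$, and $1-\Phi$ and $\Phi'$ decrease rapidly. From now on let $W=1/\Phi$ on $[0,\infty)$, and $W=0$ elsewhere. This is a profile, with $1\le W\le2$ on $[0,\infty)$, and

$$w=W(s)+O(\delta\beta).$$

So Lemma 1 applies with $q=w$. Taking $Q=1$ and using Eq. **4**, we obtain

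$$\tfrac13\le w,D\le3,\qquad w=1+O(\beta),\qquad D=1+O(\beta). \qquad \textbf{[7]}$$

Inserting Eq. **2** gives, for any smooth $f$,

$$D\,(Af-f)=\delta\,\nabla f\cdot\mathbb E[W(s+Z_1)Z]+\tfrac\varepsilon2\,\mathbb E[W(s+Z_1)\nabla^2f(Z,Z)]+O(\varepsilon\beta).$$

In the first expectation, every component except the first vanishes by symmetry. Applying Eq. **4** to what remains, and dividing by $D$, we find

$$Af-f=-\varepsilon\Delta_0f+O\bigl(\varepsilon\beta+\delta\,|\partial_1f|\,(1+s)^{-3}\bigr).$$

Under the Neumann condition, $\partial_1f=O(\rho)=O(\delta s)$. Indeed, in the collar $\partial_1 f=\nabla\rho\cdot\nabla f$ vanishes on $\partial\mathcal M$, and elsewhere $\rho\ge\rho_0$. This proves Eq. **6**. Taking $f=\rho$ instead gives $A\rho-\rho=O(\delta\beta)$, which is the second assertion. ∎

## Iterated Diffusion and the Heat Kernel

Without boundary, $\beta=O(\delta)$, and Eq. **6** is the estimate $\Delta_\varepsilon=\Delta_0+\varepsilon^{1/2}R_\varepsilon$ of ref. 1, with $R_\varepsilon$ bounded on each space of bandlimited functions. With a boundary, that estimate can fail. Take $\mathcal M=[0,\pi]$, a Gaussian kernel, and $f=\cos$. By Lemma 1,

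$$\Delta_\varepsilon f(0)\longrightarrow\frac{\mathbb E[W(Z)Z^2]}{2\,\mathbb E[W(Z)]}<\tfrac12\mathbb E[Z^2]=\Delta_0f(0),$$

where the inequality holds because $W$ is strictly decreasing on $[0,\infty)$. The theorem is nevertheless true, because $\beta$ is $O(\delta)$ on average along the walk.

**Time Spent near the Boundary.** The walk has little drift except in the boundary layer, and from there it has a fixed chance of stepping inward. A sufficiently convex function of the depth turns these two facts into a bound.

**Lemma 3.** *For every integer $N\ge1$, uniformly on $\mathcal M$,*

$$\varepsilon\sum_{j=0}^{N-1}A^j\beta\le C\delta\,(1+N\varepsilon).$$

*Proof.* Let $\xi$ be the change of $s$ in one step of the walk from $x$. By Lemma 2, $\mathbb E\xi\ge-C_1\beta$.

Choose $\kappa\in(0,1]$ so that $U=\{z_1\ge2\kappa,\ |z|\le1/\kappa\}$ satisfies $\mathbb P(Z\in U)>0$. If $x$ is in the collar, Eq. **5** shows that a step with $z\in U$ has $\xi\ge\kappa$. Lemma 1 with $q=w$ and $Q=\mathbf 1_U$, together with $D\le3$, then gives $\mathbb P(\xi\ge\kappa)\ge c$ for a constant $c>0$.

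Put $\Lambda=8(C_1+1)/(c\kappa^2)$, and define $G$ on $[0,\infty)$ by

$$G(0)=0,\qquad G'(a)=e^{-\Lambda/(1+a)}.$$

Then $e^{-\Lambda}\le G'\le1$ and $G''(a)=\Lambda(1+a)^{-2}G'(a)$. Write $b=(1+s)^{-2}$. The function $G$ is convex, and $G''\ge\frac14\Lambda b\,G'(s)$ on $[s,s+\kappa]$. Therefore

$$G(s+\xi)-G(s)\ge G'(s)\left(\xi+\tfrac18\kappa^2\Lambda b\,\mathbf 1_{\{\xi\ge\kappa\}}\right).$$

Take expectations and put $g=G\circ s$. In the collar,

$$Ag-g\ge G'(s)\,(b-C_1\delta)\ge e^{-\Lambda}b-C_1\delta .$$

Outside the collar, $Ag-g\ge-C_1\beta$ and $\beta=O(\delta)$. In both cases,

$$\beta\le e^{\Lambda}(Ag-g)+C\delta .$$

Apply the positive operator $A^j$ and sum over $j<N$. The first term telescopes, and $0\le g\le C/\delta$. The sum is therefore at most $C/\delta+CN\delta$. ∎

**Convergence on Bandlimited Functions.** Let $\lambda_j$ be the nonzero eigenvalues of $A$ (written $\lambda_j^2$ in ref. 1), with eigenfunctions $\phi_j^{(\varepsilon)}$ orthonormal in $L^2(\mu)$. By the spectral theorem, the kernel of $A^T$ with respect to $\mu$ and the heat kernel with respect to $dy$ are

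$$a^{(T)}(x,y)=\sum_j\lambda_j^{T}\phi_j^{(\varepsilon)}(x)\phi_j^{(\varepsilon)}(y),\qquad h_t(x,y)=\sum_je^{-\nu_j^2t}\phi_j(x)\phi_j(y).$$

If $k$ is positive semi-definite, as ref. 1 assumes, then $0<\lambda_j\le1$, and the first formula defines $A^T$ for all real $T\ge1$.

**Theorem.** *Let $\mathcal M$, $p$, and $h$ satisfy the three assumptions above. Fix $t>0$ and a space $\mathcal B$ of bandlimited functions. Let $T=\lfloor t/\varepsilon\rfloor$; if $k$ is positive semi-definite, one may also take $T=t/\varepsilon$. Then, as $\varepsilon\to0$, uniformly on $\mathcal M$ and for $f$ in the unit ball of $\mathcal B$,*

$$A^Tf=(I-\varepsilon\Delta_\varepsilon)^Tf=(I-\varepsilon\Delta_0)^Tf+O(\varepsilon^{1/2})=e^{-t\Delta_0}f+O(\varepsilon^{1/2}). \qquad \textbf{[8]}$$

*Furthermore, $a^{(T)}=h_t+O(\varepsilon^{1/2})$ relative to $\mathcal B$, in the sense that for $f$ and $g$ in the unit ball of $\mathcal B$, uniformly in $x$,*

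$$\begin{aligned}\int a^{(T)}(x,y)f(y)\,d\mu(y)&=\int h_t(x,y)f(y)\,dy+O(\varepsilon^{1/2}),\\ \iint\bigl(a^{(T)}-h_t\bigr)(x,y)\,f(x)g(y)\,dx\,dy&=O(\varepsilon^{1/2}).\end{aligned} \qquad \textbf{[9]}$$

*Proof.* Since $\mathcal B$ is finite-dimensional, it suffices to prove Eq. **8** for an eigenfunction $f$, say with eigenvalue $\nu^2$. Put $\theta=1-\varepsilon\nu^2\in(0,1]$ and $N=\lfloor t/\varepsilon\rfloor$. Lemma 2 says that $|Af-\theta f|\le C\varepsilon\beta$. By positivity of $A$ and Lemma 3,

$$|A^Nf-\theta^Nf|=\Bigl|\sum_{j<N}\theta^{N-1-j}A^j(Af-\theta f)\Bigr|\le C\varepsilon\sum_{j<N}A^j\beta\le C\delta(1+t). \qquad \textbf{[10]}$$

Both $\theta^N$ and $\theta^{t/\varepsilon}$ equal $e^{-\nu^2t}+O(\varepsilon)$. This proves Eq. **8** for $T=N$.

Now let $k$ be positive semi-definite and $T=N+\tau$, with $0<\tau<1$. On $[0,1]$ the binomial series reads $1-\lambda^\tau=\sum_{j\ge1}c_j(1-\lambda)^j$, where $c_j\ge0$ and $\sum c_j=1$. So $A^Nf-A^Tf$ is an average of the functions $A^N(I-A)^jf$, and it suffices to show that these are $O(\varepsilon)$ uniformly in $j$. For $j\le d$, their uniform norm is at most $2^{d-1}\|f-Af\|_\infty=O(\varepsilon)$. For $j>d$, we use one factor of $A$ to map $L^2(\mu)$ into bounded functions, which it does with norm $O(\delta^{-d})$. This gives the bound

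$$C\delta^{-d}\max_{0\le\lambda\le1}\lambda^{N-1}(1-\lambda)^{d+1}=O(\delta^{-d}N^{-d-1})=O(\varepsilon),$$

and Eq. **8** follows.

The first line of Eq. **9** restates Eq. **8**. For the second, write $f/(wD)=f+\tilde f$ and $g/(wD)=g+\tilde g$. By Eq. **7**, $\tilde f$ and $\tilde g$ are $O(\beta)$. Since $\beta\le2$ and $\int\beta\,dy=O(\delta)$, their $L^1$ norms and squared $L^2$ norms are $O(\delta)$. Self-adjointness gives

$$\iint a^{(T)}(x,y)f(x)g(y)\,dx\,dy=\int f\,A^Tg\,dx+\langle A^Tf,\tilde g\rangle_\mu+\langle\tilde f,A^T\tilde g\rangle_\mu .$$

By Eq. **8**, the first term is $\int f\,e^{-t\Delta_0}g\,dx+O(\delta)$. The second is $O(\delta)$ because $A^Tf$ is bounded, and the third is $O(\delta)$ because $A^T$ is a contraction of $L^2(\mu)$. ∎

## Summary

We have proved Theorem 2.1 of ref. 1 in the uniform norm, for smooth compact submanifolds with or without boundary, positive $C^2$ densities, and bounded, rapidly decreasing radial kernels. Without boundary, the one-step estimate needs only a change of variables and Taylor's formula. With a boundary, one comparison with a half-space handles both normalizations, and one convex function of the depth recovers the rate $\varepsilon^{1/2}$, which a uniform estimate of the generator cannot supply.

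---

1. Coifman, R. R., Lafon, S., Lee, A. B., Maggioni, M., Nadler, B., Warner, F. & Zucker, S. W. (2005) *Proc. Natl. Acad. Sci. USA* **102,** 7426–7431.
2. Coifman, R. R. & Lafon, S. (2006) *Appl. Comput. Harmon. Anal.* **21,** 5–30.
3. Singer, A. & Wu, H.-T. (2011) *Vector Diffusion Maps and the Connection Laplacian*, arXiv:1102.0075.
4. Singer, A. & Wu, H.-T. (2013) *Spectral Convergence of the Connection Laplacian from Random Samples*, arXiv:1306.1587.
5. Vaughn, R., Berry, T. & Antil, H. (2019) *Diffusion Maps for Embedded Manifolds with Boundary with Applications to PDEs*, arXiv:1912.01391.
6. Shi, Z. & Sun, J. (2014) *Convergence of the Point Integral Method for Poisson Equation on Point Cloud*, arXiv:1403.2141.
7. Cheng, X. & Wu, N. (2026) *Learning Manifold Diffusion Semigroups from Graph Transition Matrices*, arXiv:2605.25383.
8. Calder, J. & García Trillos, N. (2022) *Appl. Comput. Harmon. Anal.* **60,** 123–175.
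9. Berry, T. & Sauer, T. (2017) *Comput. Stat. Data Anal.* **107,** 1–17.
10. Stroock, D. W. & Varadhan, S. R. S. (1971) *Commun. Pure Appl. Math.* **24,** 147–225.
11. Leimkuhler, B., Sharma, A. & Tretyakov, M. V. (2020) *Simplest Random Walk for Approximating Robin Boundary Value Problems and Ergodic Limits of Reflected Diffusions*, arXiv:2006.15670.
12. Lax, P. D. & Richtmyer, R. D. (1956) *Commun. Pure Appl. Math.* **9,** 267–293.
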